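# Focusing and the Convergence Time of Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time dynamic programming (DP) focuses computation in two ways: it eventually abandons some states, and it backs up the remaining ones at very unequal frequencies. We ask what the second kind of focusing is worth. We consider finite discounted problems whose optimal policy is unique and has one recurrent class, with $m$ states, transition probabilities $P_{ij}$, and stationary distribution $\pi$. We assume a consistent initial evaluation function and one backup per step, and we measure error on the recurrent class. As the discount factor tends to one with action gaps bounded away from zero, uninterrupted real-time DP takes $m-1+\sum_i P_{ii}$ steps to do the work of one synchronous sweep. The visit frequencies do not appear, and at no discount factor is the long-run rate better. We also find the corresponding constant for trials of geometric length with any start distribution. Starting short trials according to the square roots of the visit counts lowers it to nearly $(\sum_i\sqrt{\pi_i})^2$, which can stay bounded as $m$ grows. When the recurrent class is reversible, no asynchronous DP algorithm achieves less than half this number.

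## 1 Introduction

Barto, Bradtke, and Singh [3] introduced real-time DP, in which a controller backs up the cost of each state it visits while acting greedily. Much of their case for the method rests on its tendency to focus. In their race track experiment they tabulated how backups were distributed over states, and 86% of the states received fewer than ten.

Two different effects produce such a distribution. States that an optimal controller never reaches are eventually dropped. Among the states that remain, likely ones are backed up far more often than unlikely ones. The second effect might speed convergence, because effort goes where the controller spends its time. It might also slow convergence, because the costs of likely states depend on the neglected costs of unlikely ones. Which influence is stronger?

We show that for long horizons they cancel exactly. Suppose that the optimal policy of a discounted problem is unique and has one recurrent class, and that the initial evaluation function is consistent. Then each recurrent state adds the same amount to the convergence time, apart from a correction for self-transitions, whether it is visited on every second step or on one step in a million. The other states add nothing to leading order. There is nevertheless an unbounded gain available from unequal frequencies. It is obtained by making them proportional to the *square roots* of the natural ones.

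Section 2 reviews earlier work, and Section 3 states our assumptions. In Section 4 we present the identity behind the cancellation, and in Section 5 we derive the convergence time. Section 6 concerns the best distribution of backups. We give an example in Section 7 and discuss the limits of the results in Section 8. The longer proofs are in the appendices.

## 2 Background

Real-time DP extends Korf's LRTA* [9] to stochastic problems, and its convergence theory rests on that of asynchronous DP [4]. Its uneven backups have mostly been studied empirically. Bonet and Geffner [5] attributed its slow final convergence to unlikely trajectories. McMahan, Likhachev, and Gordon [12] changed the way successors are sampled. Sutton and Barto [16, Section 8.6] reported experiments in which on-policy backups led uniform sweeps at first and trailed them later.

Quantitative guarantees are of two kinds. The first uses the fact that the error contracts by the discount factor whenever all states have been backed up, as in the analysis of Tian, Young, and Sutton [17]. Such bounds charge each contraction at least the reciprocal of the smallest backup frequency.

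The second kind charges poor performance to growth in the sum of the stored costs. This argument was used for deterministic search by Koenig and Simmons [8], and for real-time DP and its variants by Strehl, Li, and Littman [15] and Efroni et al. [6, 7]. Leclère [10] recently gave a bound on cumulative error for a variant with trials of geometric length. These are upper bounds that involve the whole state set. To the best of our knowledge, neither approach has identified the actual convergence rate on a given stochastic problem. We adapt the second by summing logarithms of errors, with suitable weights, over the recurrent states only.

The closest mathematical precedent is the "cat and mouse" chain of Litvak and Robert [11], which describes a random walker redistributing mass in order to compute PageRank. Their walker meets a given particle of mass once per $m-1$ steps when the chain is reversible and has no self-transitions. By an inequality of Tetali quoted there, $m-1$ is only an upper bound for irreversible chains. A backup is the transpose of their operation, and in their reversible case our constant agrees with theirs. For backups, we find that equality requires no reversibility.

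Section 6 also borrows ideas. Square-root frequencies are classical in broadcast scheduling [1]. Updating one state of a reversible system is a step of coordinate descent on an energy, a view developed for stationary distributions in ref. [2]. Paterson et al. [13] used a quadratic potential to bound from below the number of local moves needed to spread mass.

## 3 Markovian Decision Problems and Real-Time DP

### 3.1 The Problem

The state set is $S=\{1,\ldots,n\}$. An action $u$ from the finite set $U(i)$ incurs cost $c_i(u)$ in state $i$ and leads to state $j$ with probability $p_{ij}(u)$. The discount factor satisfies $0<\gamma<1$, and we write

$$H=\frac1{1-\gamma},\qquad \theta=\ln\frac1\gamma,\qquad\text{so that}\quad H-1\le\frac1\theta\le H .$$

Let $Q^f(i,u)=c_i(u)+\gamma\sum_j p_{ij}(u)f(j)$, and let $f^*$ be the optimal evaluation function. The *gap* of an action is $A(i,u)=Q^{f^*}(i,u)-f^*(i)$. Throughout, we assume the following conditions:

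1. each state $i$ has a unique optimal action $\mu^*(i)$, and all other actions have gap at least $\Delta>0$,
2. the transition matrix $P$ of $\mu^*$ has a single recurrent class $R$, and
3. the initial evaluation function is *consistent*, i.e., $f_0(i)\le\min_u Q^{f_0}(i,u)$ for all $i$, and it differs from $f^*$ somewhere on $R$.

Condition 3 holds for $f_0=0$ when the immediate costs are positive.

Let $m=|R|$, and let $\pi$ be the stationary distribution of $P$. Let $\tau_j$ be the first time $t\ge0$ at which the chain $P$ is in state $j$. Let $D\ge1$ be an upper bound on $\mathbb E_i\tau_j$ over all $i\in S$ and $j\in R$.

### 3.2 The Algorithm

At step $t$ the controller is in state $s_t$. It selects an action $u_t$ minimizing $Q^{f_t}(s_t,u)$, with ties broken arbitrarily, and sets $f_{t+1}(s_t)=Q^{f_t}(s_t,u_t)$. All other costs are unchanged.¹ With probability $\beta$ the next state is drawn from $p_{s_t\,\cdot}(u_t)$. Otherwise the trial ends, and the next state is drawn from a start distribution $\sigma$.

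We allow $0<\beta\le1$ and any initial state. We call the case $\beta=1$ *uninterrupted* real-time DP. Step $t$ is a *mistake* if $u_t\ne\mu^*(s_t)$.

¹ As in LRTA*, the executed action is the one used in the backup. Ref. [3] recomputes the greedy action after the backup. The two conventions coincide unless some action can return the system immediately to the same state.

### 3.3 The Error

Let $e_t=f^*-f_t$. In terms of errors, a backup is

$$e_{t+1}(s_t)=\gamma\sum_j p_{s_tj}(u_t)e_t(j)-A(s_t,u_t)\ \ge\ \gamma(Pe_t)(s_t), \tag{1}$$

with equality on the right if the step is not a mistake. Because $Q^f$ is monotone in $f$, backups preserve consistency, and a consistent function never exceeds $f^*$. Hence $0\le e_{t+1}\le e_t$ and

$$e_t(i)\ge\gamma\sum_jp_{ij}(u)e_t(j)-A(i,u)\quad\text{for all } i,u. \tag{2}$$

Write $\|e\|_R=\max_{j\in R}e(j)$ and $\|e\|_1=\sum_{i\in S}e(i)$. Inequality 2 gives $e_t\ge\gamma Pe_t$. Optional stopping then yields $e_t(i)\ge\mathbb E_i[\gamma^{\tau_j}]\,e_t(j)$ for $j\in R$, so by Jensen's inequality

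$$e_t(i)\ge\gamma^D\|e_t\|_R\quad\text{for all } i\in S. \tag{3}$$

We measure progress by

$$L_t=\ln\big(\|e_0\|_R/\|e_t\|_R\big).$$

By (1) and (3), errors stay positive and $0\le L_{t+1}-L_t\le(D+1)\theta$.

Our benchmark is synchronous DP supplied with $R$ and $\mu^*$ in advance. By (3), its progress after $k$ sweeps of $R$ lies between $k\theta$ and $(k+D)\theta$. In the long run it therefore spends $m$ backups for each $\theta$ of progress.

## 4 The Number of Steps Equivalent to a Sweep

In the absence of mistakes, the state moves according to the matrix $W=\beta P+(1-\beta)\mathbf 1\sigma^{\top}$. Every state of $R$ is reachable from every state, so $W$ has a unique stationary distribution $d$, which is positive on $R$. This is the long-run distribution of backups. For $i\in R$ let

$$\rho_i=(1-\beta)\sum_{k\ge0}\beta^k(P^{k+1})_{ii},$$

with the limiting value $\rho_i=\pi_i$ when $\beta=1$. Define

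$$N=\sum_{i\in R}\frac{\pi_i}{d_i}\,(1+P_{ii}-\rho_i). \tag{4}$$

We shall see that for long horizons, $N$ steps of real-time DP do the work of one sweep. In the uninterrupted case $d=\pi$, and

$$N=m-1+\sum_{i\in R}P_{ii}. \tag{5}$$

Equation 5 is easiest to understand when there are no self-transitions and the controller is acting optimally in $R$. Consider the product of the errors at the $m-1$ recurrent states *other than the current one*. In one step this product gains the factor $\gamma(Pe_t)(s_t)$ and loses the factor $e_t(s_{t+1})$, whose expectation is $(Pe_t)(s_t)$. Its logarithm therefore falls on average by $\theta$, less a correction due to Jensen's inequality. This is so at every state, common or rare. Inequality 3 forces the $m-1$ factors to share the decrease equally.

The following lemma extends this reasoning to trials and self-transitions. Let $a(i)=\pi_i/d_i$ for $i\in R$, and let $a(i)=0$ otherwise.

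**Lemma (Balance):** There are weights $v(i,j)$, for $i\in S$ and $j\in R$, with $\sum_jv(i,j)=N$ for every $i$ and with the following property. If $y$ and $y'$ are functions on $R$ that agree except possibly at $i$, then

$$\sum_{k\in S}W_{ik}\sum_{j\in R}v(k,j)y'(j)-\sum_{j\in R}v(i,j)y(j)=a(i)\,[\,y'(i)-(Py)(i)\,], \tag{6}$$

where the right side is zero if $i\notin R$. The weights, and hence $N$, are continuous in $(\beta,\sigma)$. Moreover,

$$\frac12\sum_{i\in R}\frac{\pi_i}{d_i}\ \le\ N\ \le\ (1+\beta)\sum_{i\in R}\frac{\pi_i}{d_i}. \tag{7}$$

The proof is in Appendix A.

## 5 Convergence Time

### 5.1 The Whole Run

The Balance Lemma describes only the steps that are not mistakes. We show in Appendix B that the expected number of mistakes is $O(\|e_0\|_1)$, and in Appendix C that each disturbs the balance by only $O(\theta)$. The result describes the algorithm from its first step.

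**Theorem (Convergence Time):** Under conditions 1–3, if $\beta\ge\beta_0>0$, then for every $t\ge0$,

$$\mathbb E\left|L_t-\frac{\theta t}{N}\right|\ \le\ C\,\theta\left(1+\|e_0\|_1+\sqrt t+\theta t\right). \tag{8}$$

The constant $C$ depends only on the transition probabilities, $\mu^*$, $D$, $\Delta$, and $\beta_0$. For uninterrupted real-time DP one can take $C=18D(D+1/\Delta)$.

By the *long-horizon limit* we mean the following. Fix the transition probabilities, positive immediate costs, and an accuracy $\varepsilon>0$. Set $f_0=0$ and let $\gamma\to1$, assuming that conditions 1 and 2 hold with the same $\mu^*$ and $\Delta$ for all $\gamma$ near one. Let $t_\varepsilon$ be the first time at which $\|e_t\|_R\le\varepsilon$.

This assumption is met whenever the average-cost optimality equation has a solution whose minimizing actions are unique and form a policy with one recurrent class. The cost function of such a policy is $H$ times its average cost, plus its bias, plus $o(1)$ [14, Section 8.2]. The gaps therefore converge to their positive average-cost counterparts.

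**Corollary:** In the long-horizon limit, $t_\varepsilon/(NH\ln H)\to1$ in probability, uniformly in $\sigma$ and in $\beta\ge\beta_0$.

**Proof:** Every entry of $e_0=f^*$ is of order $H$, so the required progress is $\ln H+O(1)$. For fixed $\eta\in(0,1)$ and $t=\lfloor(1\pm\eta)NH\ln H\rfloor$, the right side of (8) is $O(1)$, whereas $\theta t/N=(1\pm\eta+o(1))\ln H$. Apply Markov's inequality and the monotonicity of $L_t$. Q.E.D.

Synchronous DP on all of $S$ needs $(1+o(1))\,nH\ln H$ backups for the same task. Uninterrupted real-time DP replaces $n$ by a number between $m-1$ and $2m-1$ without being told which states are recurrent. Beyond this, it gains nothing from the unevenness of $\pi$.

The time $NH\ln H$ also matters for control. Suppose that $\beta=1$ and that some action $u$ at a state $i\in R$ can lead to a state $j\notin R$. Since $e_t(i)\to0$, Inequality 2 implies that $e_t(j)$ eventually falls below a bound independent of $\gamma$. Only a visit to $j$ can accomplish this, and by (3) it cannot happen until $\|e_t\|_R=O(1)$. Thus, with probability tending to one, the controller does not settle in $R$ before time $(1-o(1))NH\ln H$.

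The choice $\beta=\gamma$ gives trial-based real-time DP on the undiscounted stochastic optimal path problem in which every action reaches the goal with probability $1-\gamma$. By continuity of $N$, Equation 5 gives the limiting constant for that problem too, whatever the start distribution.

### 5.2 Arbitrary Discount Factors

If only the eventual rate is wanted, no limit in $\gamma$ is needed.

**Theorem (Time Constant):** Under conditions 1–3, for uninterrupted real-time DP and any $0<\gamma<1$, with probability one

$$\frac N\theta\ \le\ \liminf_{t\to\infty}\frac t{L_t}\ \le\ \limsup_{t\to\infty}\frac t{L_t}\ \le\ N(H+3D),$$

where $N$ is given by Equation 5.

The proof is in Appendix D. The lower bound says that, under these conditions, uninterrupted real-time DP never beats synchronous sweeps of $R$ in the long run by more than a factor $m/(m-1)$. In the upper bound, the time needed to reach rare states is *added* to the horizon. In bounds based on visiting every state once per contraction, it multiplies the horizon.

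## 6 The Best Distribution of Backups

By (7), $N$ is within a factor of two of $\sum_i\pi_i/d_i$. This sum equals $m$ when $d=\pi$, and it also equals $m$ when $d$ is uniform on $R$. The minimum lies between these two choices. By the Cauchy–Schwarz inequality it is

$$m_{1/2}=\Big(\sum_{i\in R}\sqrt{\pi_i}\Big)^2,$$

and it is attained when $d_i$ is proportional to $\sqrt{\pi_i}$. Although $\pi$ depends on the unknown optimal policy, the algorithm can estimate it in a negligible fraction of the run.

**Theorem (Square-Root Trials):** Fix $0<\beta<1$. Run uninterrupted real-time DP for $\lceil H\sqrt{\ln H}\rceil$ steps, counting visits to each state. Then continue with trials having parameter $\beta$, with $\sigma$ proportional to the square roots of the counts. In the long-horizon limit, for every $\eta>0$, with probability tending to one,

$$t_\varepsilon\le\Big(\frac{1+\beta}{1-\beta}\,m_{1/2}+\eta\Big)H\ln H .$$

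Inequality 7 shows that no choice of $\beta$ and $\sigma$ gives $N<m_{1/2}/2$. For reversible chains the same barrier applies to every way of choosing backups, including lookahead, prioritization, and advice from a teacher who knows $f^*$.

**Theorem (Lower Bound for Asynchronous DP):** Assume conditions 1–3 and $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j\in R$. If any sequence of stages of asynchronous DP, containing $B$ backups in all, makes progress $L$, then

$$B\ \ge\ \tfrac12\,m_{1/2}\,H\,\gamma^{2D+2}\,(L-3D\theta).$$

Both theorems are proved in Appendix E. In the long-horizon limit the lower bound is $(\frac12-o(1))\,m_{1/2}H\ln H$. In the reversible case, square-root trials are therefore within a factor $2(1+\beta)/(1-\beta)$ of the best asynchronous DP algorithm. The constant $\frac12$ cannot be raised, because two states that alternate have $m_{1/2}=2$ and $N=1$.

## 7 An Example

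Suppose that $S=R$ and that under $\mu^*$, from any state, each of the states $2,\ldots,m$ comes next with probability $1/m^2$. Otherwise state 1 comes next. This chain is reversible, its self-transition probabilities sum to one, and we can take $D=m^2$.

With $m=100$, uninterrupted real-time DP devotes more than 99% of its backups to state 1. Waiting for every state to be backed up would suggest more than 10,000 steps per contraction. Equation 5 gives exactly 100, the same as for synchronous DP. On the other hand $m_{1/2}<4$, so square-root trials with $\beta=1/5$ need fewer than six steps per contraction in the long-horizon limit. This last bound holds for every $m$.

## 8 Discussion

In the problems considered here, the two kinds of focusing performed by real-time DP have very different value. Abandoning states yields its full benefit, even from the uninformed initial function $f_0=0$. Following the natural frequencies on the remaining states yields none. A state's influence is proportional to $\pi_i$, the delay between its backups is proportional to $1/\pi_i$, and the product of the two does not depend on $\pi_i$.

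The results have several limits. They measure error on the recurrent class, assume a unique optimal policy, and are sharp when the horizon is long compared with hitting times. For $\beta<1$, our bound on $C$ can be exponential in $n$. The results do not determine the convergence time for general undiscounted problems with short trials, such as the race track. Square-root trials require the ability to choose start states, or a model in which to simulate the trials.

The lower bound of Section 6 concerns algorithms made of ordinary backups, and it needs reversibility. Sweeping a deterministic cycle backwards takes one backup per contraction, although $m_{1/2}=m$. It would be useful to know which irreversible problems permit such savings.

## Appendices

Below, $\mathcal F_t$ is the history through the choice of $u_t$, and $h(i)\le D$ is the expected time for the chain $P$ to reach $R$ from $i$. We write $I_{ij}$ for the entries of the identity matrix.

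## A Proof of the Balance Lemma

Because $W$ has one recurrent class, $Z=(I-W+\mathbf 1d^\top)^{-1}$ exists and satisfies $(I-W)Z=I-\mathbf 1d^\top$. Both $d$ and $Z$ are continuous in $(\beta,\sigma)$.

For $j\in R$ define $r_j(i)=a(i)(P_{ij}-I_{ij})$. Stationarity of $\pi$ gives $d^\top r_j=0$. Set

$$v(i,j)=(Zr_j)(i)-(Zr_j)(j)+a(j)P_{jj}.$$

Then

$$(I-W)\,v(\cdot,j)=r_j,\qquad v(j,j)=a(j)P_{jj}. \tag{9}$$

Consequently, for $i\in R$ we have $\sum_kW_{ik}v(k,i)=v(i,i)-r_i(i)=a(i)$. The left side of (6) is therefore

$$-\sum_{j\in R}r_j(i)y(j)+a(i)[y'(i)-y(i)]=a(i)[y'(i)-(Py)(i)].$$

For $i\notin R$ it is zero, since then $y'=y$ and $r_j(i)=0$.

Because $R$ is closed under $P$, we have $\sum_{j\in R}r_j=0$. Thus, for every $i$,

$$\sum_{j\in R}v(i,j)=\sum_{j\in R}\big[a(j)P_{jj}-(Zr_j)(j)\big]=\sum_{k\in R}a(k)\big[P_{kk}+((I-P)Z)_{kk}\big].$$

This equals $N$ provided that $((I-P)Z)_{kk}=1-\rho_k$, which is immediate when $\beta=1$. When $\beta<1$, let $G=(I-\beta P)^{-1}$. The matrix $(I-\beta P)Z-I$ has identical rows, and hence so does $Z-G$. It follows that

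$$(I-P)Z=(I-P)G=I-(1-\beta)PG,$$

whose diagonal entries on $R$ are $1-\rho_k$.

The upper bound in (7) follows from $\rho_i\ge(1-\beta)P_{ii}$. For the lower bound, take $\beta<1$. We have $G_{ji}\le\beta G_{ii}$ for $j\ne i$, and $(1-\beta)G_{ii}=1-\beta+\beta\rho_i\ge\rho_i$. Therefore

$$1-\rho_i=((I-P)G)_{ii}\ge(1-P_{ii})(1-\beta)G_{ii}\ge(1-P_{ii})\rho_i .$$

This gives $2\rho_i\le1+P_{ii}$, and so $1+P_{ii}-\rho_i\ge\frac12$. The case $\beta=1$ follows by continuity. Q.E.D.

When $\beta=1$, substitution shows that the solution of (9) is

$$v(i,j)=1+P_{jj}-\Pr\nolimits_i(\text{the first state of } R \text{ visited is } j)\ \ge\ 0. \tag{10}$$

## B The Number of Mistakes

**Lemma (Mistakes):** Let $M$ be the total number of mistakes, and let $p_{\min}$ be the smallest positive transition probability. Then

$$\mathbb EM\le\frac{n(D+1)^2\,\|e_0\|_1}{\Delta\,(\beta p_{\min})^n}.$$

When $\beta=1$, we also have $\mathbb EM\le2\|e_0\|_1/\Delta$.

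**Proof:** Let $\delta_t=e_t(s_t)-e_{t+1}(s_t)\ge0$, so that $\sum_{k<t}\delta_k=\|e_0\|_1-\|e_t\|_1$.

For $\beta=1$ we use the telescoping argument of refs. [7, 8]. By (1),

$$\mathbb EA(s_k,u_k)\le\mathbb E[e_k(s_{k+1})-e_k(s_k)+\delta_k]\le\mathbb E[e_{k+1}(s_{k+1})-e_k(s_k)+2\delta_k].$$

Since $e_t(s_t)\le\|e_t\|_1$, the sum over $k<t$ is at most $2\|e_0\|_1$. This proves the second assertion.

Restarts break the telescoping. For general $\beta$ we show instead that each mistake has a fixed chance of being followed by a fixed decrease in total error.

Let $\kappa=\Delta/(D+1)$ and $\psi_k=e_k-\kappa h$. Let $j_k$ maximize $\psi_k$ among the possible successors of $s_k$ under $u_k$. A maximum is at least an average, so (1) gives the following inequalities:

- (a) If step $k$ is a mistake, then $\psi_k(j_k)\ge e_{k+1}(s_k)+\Delta-\kappa D=e_{k+1}(s_k)+\kappa$.
- (b) If it is not a mistake and $s_k\notin R$, then $(Ph)(s_k)=h(s_k)-1$, so $\psi_k(j_k)\ge\psi_{k+1}(s_k)+\kappa$.
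- (c) If it is not a mistake and $s_k\in R$, then $\psi_k(j_k)\ge e_{k+1}(s_k)/\gamma$.

Write $y_k=\psi_k(s_k)$. In all three cases

$$\psi_k(j_k)\ge y_k-\delta_k+z_k, \tag{11}$$

where $z_k=\kappa$ in cases (a) and (b), and $z_k=(1/\gamma-1)(y_k-\delta_k)\ge0$ in case (c).

Suppose that step $t$ is a mistake. Given $\mathcal F_t$, with probability at least $(\beta p_{\min})^n$ we have $s_{k+1}=j_k$ for $k=t,\ldots,t+n-1$. On this event, let $l'\le t+n$ be the first time at which a state visited since time $t$ repeats, say $s_{l'}=s_l$ with $t\le l<l'$. Put $\omega=\sum_{k=t}^{l'-1}\delta_k$. We claim that $\omega\ge\kappa/(D+1)$.

For $t\le k<l'-1$ the left side of (11) equals $y_{k+1}$. For $k=l'-1$ it is at most $y_l$, because errors never increase. Summing (11) over $k=l,\ldots,l'-1$ therefore gives

$$\omega\ge z_l+\cdots+z_{l'-1}.$$

If any of these steps is of type (a) or (b), then $\omega\ge\kappa$ and the claim holds.

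Otherwise $l>t$, $s_l\in R$, and $y_l=e_l(s_l)=e_{t+1}(s_l)$. Combining $\omega\ge z_l$ and $\omega\ge\delta_l$ with weights $\gamma$ and $1-\gamma$ gives $\omega\ge(1-\gamma)y_l$. By (3) and Bernoulli's inequality,

$$e_{t+1}(s_t)\ge\gamma^Dy_l\ge y_l-D(1-\gamma)y_l\ge y_l-D\omega .$$

On the other hand, (a) at step $t$, followed by (11) at steps $t+1,\ldots,l-1$, gives

$$y_l\ge e_{t+1}(s_t)+\kappa-\omega .$$

Together these imply $(D+1)\omega\ge\kappa$, as claimed.

We have shown that whenever step $t$ is a mistake,

$$\mathbb E[\delta_t+\cdots+\delta_{t+n-1}\mid\mathcal F_t]\ge(\beta p_{\min})^n\,\Delta/(D+1)^2 .$$

Take expectations and sum over $t$. The left sides total at most $n\|e_0\|_1$. Q.E.D.

## C Proof of the Convergence Time Theorem

Since $d^\top a=1$, there is a function $\xi$ with $(I-W)\xi=a-\mathbf 1$, namely $Z(a-\mathbf 1)$. When $\beta=1$ we may instead take $\xi=-h$. Define

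$$\Psi_t=\sum_{j\in R}v(s_t,j)\ln e_t(j)-\theta\,\xi(s_t),\qquad K=D\max_i\sum_j|v(i,j)|+\max_i|\xi(i)| .$$

By (3), $|\Psi_t-N\ln\|e_t\|_R|\le K\theta$. Because $ND\le K$, it follows that at every step

$$|\Psi_{t+1}-\Psi_t|\le2K\theta+N(D+1)\theta\le4K\theta .$$

Let $\zeta_t=\theta+\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]$. At a mistake, $|\zeta_t|\le(4K+1)\theta$.

At any other step, $s_{t+1}$ is distributed according to $W$, and $e_{t+1}(s_t)=\gamma(Pe_t)(s_t)$. Apply (6) with $y=\ln e_t$ and $y'=\ln e_{t+1}$. The first term of $\Psi_t$ changes in expectation by $a(s_t)(J_t-\theta)$, where

$$J_t=\ln\big[(Pe_t)(s_t)\big]-(P\ln e_t)(s_t)$$

if $s_t\in R$, and $J_t=0$ otherwise. The second term changes in expectation by $\theta(a(s_t)-1)$. Hence $\zeta_t=a(s_t)J_t$. By (3), the values of $\ln e_t$ on $R$ lie in an interval of length $D\theta$. Jensen's inequality and Hoeffding's lemma then give $0\le J_t\le D^2\theta^2/8$.

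Summing over steps, we obtain

$$\Big|\,NL_t-\theta t+\sum_{k<t}\zeta_k+Y_t\,\Big|\le2K\theta, \tag{12}$$

where $Y_t$ is a martingale with $Y_0=0$ whose increments are bounded and have conditional variance at most $(4K\theta)^2$. Therefore

$$\mathbb E|NL_t-\theta t|\le2K\theta+(4K+1)\theta\,\mathbb EM+4K\theta\sqrt t+\tfrac18D^2\theta^2t\,\max_ia(i).$$

By continuity, $K$ and $a$ are bounded on the compact set of pairs $(\beta,\sigma)$ with $\beta\ge\beta_0$. By (7), $N\ge\frac12$. Dividing by $N$ and applying the Mistakes Lemma proves (8).

When $\beta=1$, we have $N\ge1$, $a\le1$, and $\mathbb EM\le2\|e_0\|_1/\Delta$. Equation 10 gives $K\le(N+1)D\le2ND$. These bounds yield the stated value of $C$. Q.E.D.

## D Proof of the Time Constant Theorem

With probability one, $M$ is finite and $Y_t/t\to0$. Since $\zeta_k\ge0$ except at mistakes, (12) gives $\limsup L_t/t\le\theta/N$. This is the first inequality.

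For the last inequality, we first study the process that starts in $R$ and always uses $\mu^*$. Thus $s_t$ is the chain $P$, and $e_{t+1}(s_t)=\gamma(Pe_t)(s_t)$. All vectors and matrices are now restricted to $R$, and $e_0$ may be any nonnegative vector. By (10), $v(i,j)=1+P_{jj}-I_{ij}$. Let

$$\Phi_t=\sum_jv(s_t,j)e_t(j),\qquad \Gamma=N(H+3D).$$

We claim that

$$\sum_{t\ge0}\mathbb E\Phi_t\le\Gamma\,\Phi_0. \tag{13}$$

All sums below are finite, because the largest error contracts by $\gamma$ each time the chain has visited all of $R$.

Define $\alpha_j$ by

$$\pi_j\alpha_j=\sum_t\mathbb E[e_{t+1}(j);\,s_t=j].$$

This is the expected sum of all the errors ever written at $j$. An error written at $j$ remains stored through the next visit to $j$. In that interval the chain makes an expected $\pi_i/\pi_j$ visits to $i$, whatever value was written. Let $\nu_j(i)$ be the expected number of visits to $i$ at times $0,\ldots,\tau_j$. Then

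$$\sum_t\mathbb E[e_t(j);\,s_t=i]=e_0(j)\nu_j(i)+\pi_i\alpha_j. \tag{14}$$

Multiplying by $\gamma P_{ij}$ and summing over $j$ gives $\alpha=\gamma b+\gamma P\alpha$, where $\pi_ib_i=\sum_jP_{ij}\nu_j(i)e_0(j)$.

The sum $\sum_i\nu_j(i)P_{ij}$ is the expected number of visits to $j$ at times $1,\ldots,\tau_j+1$, which equals $v(s_0,j)$. Hence $\pi^\top b=\Phi_0$. With $G=(I-\gamma P)^{-1}$, we have $\alpha=\gamma Gb$ and $\pi^\top\alpha=\gamma H\Phi_0$.

Next we bound $G$. The function $g(j)=\mathbb E_j\tau_i$ satisfies $((I-P)g)(j)=1-I_{ji}/\pi_i$. Multiply by $G$ and use $G(I-P)=I-(1-\gamma)GP$. Because $(1-\gamma)GP$ is a stochastic matrix,

$$G_{ji}/\pi_i=H-g(j)+(1-\gamma)(GPg)(j)\le H+D .$$

It follows that $\alpha_j\le\gamma(H+D)\Phi_0$ for every $j$. We also have

$$\sum_i\nu_j(i)v(i,j)=(1+P_{jj})\,\mathbb E\tau_j+P_{jj}\le(D+1)\,v(s_0,j).$$

Now multiply (14) by $v(i,j)$ and sum over $i$ and $j$. Using $\sum_j(1+P_{jj})=N+1$, we get

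$$\begin{aligned}\sum_t\mathbb E\Phi_t&\le(D+1)\Phi_0+\sum_j(1+P_{jj}-\pi_j)\alpha_j\\&\le\big[D+1+\gamma NH+\gamma(N+1)D\big]\Phi_0 .\end{aligned}$$

Since $\gamma H=H-1$ and $N\ge1$, this proves (13).

Let $V_t=\sum_{k\ge t}\mathbb E[\Phi_k\mid\mathcal F_t]$. Applying (13) from time $t$ gives $\Phi_t\le V_t\le\Gamma\Phi_t$. Therefore

$$\mathbb EV_{t+1}=\mathbb E[V_t-\Phi_t]\le(1-1/\Gamma)\,\mathbb EV_t .$$

Moreover $\|e_{t+1}\|_R\le\Phi_t$, because $v(i,j)\ge P_{ij}$ for all $j$ and $v(i,j)\ge1$ for $j\ne i$. Thus $\mathbb E\|e_t\|_R=O(\exp(-t/\Gamma))$. Markov's inequality and the Borel–Cantelli lemma give $\liminf L_t/t\ge1/\Gamma$ with probability one.

Finally, we return to real-time DP. For each fixed $t_0$, start a process that always uses $\mu^*$ from $(s_{t_0},e_{t_0})$, coupled to agree with real-time DP until the first mistake at or after $t_0$. With probability one, each of these countably many processes enters $R$ and has the rate just proved. Since $M$ is finite, real-time DP coincides with one of them. Q.E.D.

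## E Proofs of the Theorems of Section 6

**Proof of the Square-Root Trials Theorem:** Let $t_1=\lceil H\sqrt{\ln H}\rceil$. For a state $i$, let $\phi$ solve $((I-P)\phi)(j)=I_{ji}-\pi_i$ on $S$. The number of visits to $i$ before $t_1$, minus $t_1\pi_i$, equals

$$\sum_{k<t_1}[\phi(s_k)-(P\phi)(s_k)].$$

This is a martingale with bounded increments plus a term of size $O(1+M)$, where $M$ counts the mistakes of the uninterrupted process. Its expected absolute value is $O(\sqrt{t_1}+H)=o(t_1)$. Hence $\sigma$ converges in probability to the distribution $\sigma^*$ proportional to $\sqrt{\pi}$.

For $\sigma^*$ we have $d\ge(1-\beta)\sigma^*$, so (7) gives $N\le m_{1/2}(1+\beta)/(1-\beta)$. By continuity, the value of $N$ for $\sigma$ exceeds this bound by less than $\eta/2$ with probability tending to one.

The function $f_{t_1}$ satisfies condition 3, and $e_{t_1}\le e_0$. Apply (8) conditionally on the history up to $t_1$, recalling that $C$ does not depend on $\sigma$. As in the Corollary, a further $(N+\eta/4)H\ln H$ steps suffice with probability tending to one. Since $t_1=o(H\ln H)$, the theorem follows. Q.E.D.

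**Proof of the Lower Bound for Asynchronous DP:** We may assume $L>3D\theta$. List the backups of states in $R$ as $i_0,\ldots,i_{B'-1}$, where $B'\le B$, using any order within a stage.

Define vectors $x_k$ on $R$ as follows. Let $x_0$ be the restriction of $e_0$, and obtain $x_{k+1}$ from $x_k$ by replacing entry $i_k$ with $\gamma(Px_k)(i_k)$. By induction, $x_k\ge\gamma Px_k$ and $x_{k+1}\le x_k$. A true backup produces an error of at least $\gamma Pe$ at its state, so at the end of each stage $x$ is no larger than the true error.

Write $X_k=\|x_k\|_R$ and $\Lambda=\ln(X_0/X_{B'})$, so that $\Lambda\ge L$. As in (3), every entry of $x_k$ lies in $[\gamma^DX_k,X_k]$. Consider the energy

$$\mathcal E_k=\sum_i\pi_i\,x_k(i)\,(x_k-\gamma Px_k)(i).$$

The numbers $\pi_i(x_k-\gamma Px_k)(i)$ are nonnegative and sum to $\pi^\top x_k/H$. Hence

$$\gamma^{2D}X_k^2/H\le\mathcal E_k\le X_k^2/H .$$

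Let $w_k=(x_k(i_k)-x_{k+1}(i_k))/X_k$. By reversibility, the matrix with entries $\pi_i(I_{ij}-\gamma P_{ij})$ is symmetric. Expanding the quadratic form gives

$$\mathcal E_k-\mathcal E_{k+1}=\pi_{i_k}(1+\gamma P_{i_ki_k})\,w_k^2X_k^2 .$$

Thus $\ln(\mathcal E_k/\mathcal E_{k+1})\ge H\pi_{i_k}w_k^2$, and summing over $k$,

$$H\sum_k\pi_{i_k}w_k^2\le2(\Lambda+D\theta). \tag{15}$$

On the other hand, the logarithm of each entry of $x$ falls by at least $\Lambda-D\theta$ in all. Because $x_{k+1}(i_k)\ge\gamma^{D+1}X_k$, backup $k$ lowers the logarithm of entry $i_k$ by at most $\gamma^{-(D+1)}w_k$. So for every $i\in R$,

$$\sum_{k:\,i_k=i}w_k\ge\gamma^{D+1}(\Lambda-D\theta).$$

Multiply by $\sqrt{\pi_i}$, sum over $i$, and apply the Cauchy–Schwarz inequality and (15):

$$m_{1/2}\,\gamma^{2D+2}(\Lambda-D\theta)^2\le\Big(\sum_k\sqrt{\pi_{i_k}}\,w_k\Big)^2\le\frac{2B\,(\Lambda+D\theta)}{H}.$$

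The theorem follows because $(\Lambda-D\theta)^2\ge(\Lambda+D\theta)(\Lambda-3D\theta)$ and $\Lambda\ge L$. Q.E.D.

## References

[1] M. H. Ammar and J. W. Wong. The design of teletext broadcast cycles. *Performance Evaluation*, 5:235–242, 1985.

[2] K. Avrachenkov, L. Gregoris, and N. Litvak. Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391, 2026.

[3] A. G. Barto, S. J. Bradtke, and S. P. Singh. Real-time learning and control using asynchronous dynamic programming. Technical Report 91-57, University of Massachusetts, 1991.

[4] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice-Hall, 1989.

[5] B. Bonet and H. Geffner. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proceedings of the International Conference on Automated Planning and Scheduling*, 2003.

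[6] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *Advances in Neural Information Processing Systems*, 2020.

[7] Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. In *Advances in Neural Information Processing Systems*, 2019.

[8] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *Proceedings of the National Conference on Artificial Intelligence*, 1993.

[9] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42:189–211, 1990.

[10] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[11] N. Litvak and P. Robert. A scaling analysis of a cat and mouse Markov chain. *Annals of Applied Probability*, 22:792–826, 2012.

[12] H. B. McMahan, M. Likhachev, and G. J. Gordon. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *Proceedings of the International Conference on Machine Learning*, pages 569–576, 2005.

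[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 116:763–787, 2009.

[14] M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.

[15] A. L. Strehl, L. Li, and M. L. Littman. PAC reinforcement learning bounds for RTDP and Rand-RTDP. In *AAAI Workshop Technical Report WS-06-11*, 2006.

[16] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction.* Second edition, MIT Press, 2018.

[17] T. Tian, K. Young, and R. S. Sutton. Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. In *Advances in Neural Information Processing Systems*, 2022.
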